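\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Bounding the singular values of Nystr\"om subset updates\\ by back substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xia's high-accuracy Nystr\"om schemes enlarge a $k\times k$ pivot block by choosing a $b\times b$ pivot block in its Schur complement. The main theoretical result behind them says that the enlarged block is rank revealing if both choices are. Its existing proof balances the two blocks with a scaling parameter, which has to be estimated in a separate lemma. We give a shorter proof that consists of one back substitution on a subspace. If the two choices have rank-revealing factors $f$ and $\hat f$, and the interpolation coefficients are bounded by $c$, we obtain the factor $f+(1+kbc^2)\hat f$ for the enlarged block and $f\hat f$ for its Schur complement. No singular value gap is involved. The original constant follows whenever $f^2\ge k/b$, which is true of every worst-case rank-revealing guarantee. An example shows that the original constant can fail if $f$ is instead fitted to an individual matrix, and that the linear dependence on $k$ in the new factor is necessary.
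\end{abstract}

\noindent\textbf{Key words.} Nystr\"om method, subset update, Schur complement, rank-revealing factorization, singular value bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A23, 65F55

\section{Introduction}

Nystr\"om and cross approximations represent a matrix $A$ by a few of its rows and columns. These intersect in a pivot block, and the approximation error is the corresponding Schur complement. The block is called rank revealing if it reproduces the leading singular values of $A$, and its Schur complement the trailing ones, up to a moderate factor. Such guarantees were established for strong rank-revealing QR and LU factorizations in \cite{gu96,mir03}. Their connection with local maximum volume pivoting is studied in \cite{dam24,sch18}.

The high-accuracy Nystr\"om schemes of Xia \cite{xia23} build the pivot block in stages. A \emph{subset update} adds $b$ rows and columns, chosen from the Schur complement, to the $k$ already selected. The main theoretical result of that paper, \cite[Proposition 3.4]{xia23}, concerns one such update. Suppose the old block is rank revealing with factor $f$ and has interpolation coefficients bounded by $c$, and the new block is rank revealing for the Schur complement with factor $\hat f$. The proposition states that the enlarged block is then rank revealing with factor
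\begin{equation}\label{eq:old}
\tilde f=(1+s\hat f+s\hat fb^2c^2)f^2\hat f,\qquad s=\frac{\sigma_k(A)}{\sigma_{k+1}(A)}.
\end{equation}
(All references to \cite{xia23} are to the arXiv version of July 2023.)

The proof in \cite{xia23}, which is the only one we know of, adapts the scaling technique of \cite{gu96,mir03}. It multiplies the new block by a parameter $\mu$ so that the singular values of the two blocks fall in order, and a lemma bounds $\mu$ from both sides. The enlarged block is then written as a product of three $\mu$-dependent matrices, two of which are inverted and estimated. The gap $s$ and the square on $f$ come from the bounds on $\mu$.

Our aim is to prove the result without this apparatus. The main points are as follows.

\begin{enumerate}
\item \emph{Back substitution replaces scaling.} A lower bound on the $i$th singular value of the enlarged block $B$ means that $z$ can be stably recovered from $Bz$ on some $i$-dimensional subspace. Back substitution does this, with one use of each pivot block.

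\item \emph{The bound improves.} The losses from the two blocks add, which gives the factor $f+(1+kbc^2)\hat f$. In \cite[Remark 3.1]{xia23}, $f$ is introduced as the dimension-dependent guarantee of a strong rank-revealing factorization. For every such $f$, our bounds imply the original proposition with exactly the constant \eqref{eq:old}.

\item \emph{The dependence on $k$ is necessary.} The proof in \cite{xia23} treats two matrices of sizes $b\times k$ and $k\times b$ as $b\times b$. It therefore establishes \eqref{eq:old} with $kb$ in place of $b^2$, a version that our bounds imply for all parameter values. If $f$ may be any number that works for the matrix at hand, then the version with $b^2$ is false.
\end{enumerate}

The ingredients are classical. Our two substitution identities are the Banachiewicz block inverse formula applied to a vector. Estimating the smallest singular value of a pivot block through its inverse is also a familiar device; see, e.g., \cite[Section 3.3]{des21} for block pivoted QR. Here a restriction to subspaces makes it apply to the other singular values. The use of Weyl's inequality and the one-line bound for the new Schur complement are the same as in \cite{xia23}.

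Section \ref{sec:upd} describes the subset update and the assumptions. Section \ref{sec:sv} proves the bounds and deduces \eqref{eq:old}. The example is in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes the paper.

\section{Subset update and rank-revealing assumptions}\label{sec:upd}

Let $A$ be a real or complex $m\times n$ matrix, and let $k,b\ge1$ with $k+b\le p=\min\{m,n\}$. We write $\sigma_i(\cdot)$ for the $i$th largest singular value, $\|\cdot\|$ for the $2$-norm, and $\|\cdot\|_{\max}$ for the largest entry in magnitude. Permutations change none of these, so we list the rows and columns of $A$ in the order of their selection.

Let the leading $k\times k$ block $A_{11}$ be nonsingular. Then
\begin{equation}\label{eq:a}
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}
=\begin{pmatrix}I\\E\end{pmatrix}A_{11}\begin{pmatrix}I&F\end{pmatrix}
+\begin{pmatrix}0&0\\0&S\end{pmatrix},
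\end{equation}
where $E=A_{21}A_{11}^{-1}$, $F=A_{11}^{-1}A_{12}$, and $S=A_{22}-EA_{12}$. The subset update performs an elimination step on $S$ with its leading $b\times b$ block $S_{22}$:
\begin{equation}\label{eq:s}
S=\begin{pmatrix}S_{22}&S_{23}\\S_{32}&S_{33}\end{pmatrix},\qquad
S_{32}=\hat ES_{22},\qquad \hat S=S_{33}-\hat ES_{23}.
\end{equation}
The enlarged pivot block is the leading $(k+b)\times(k+b)$ block $B$ of $A$, denoted $A_{\widetilde{\mathcal I},\widetilde{\mathcal J}}$ in \cite{xia23}. If $E_1$ consists of the first $b$ rows of $E$ and $F_1$ of the first $b$ columns of $F$, then \eqref{eq:a} gives
\begin{equation}\label{eq:b}
B=\begin{pmatrix}I\\E_1\end{pmatrix}A_{11}\begin{pmatrix}I&F_1\end{pmatrix}
+\begin{pmatrix}0&0\\0&S_{22}\end{pmatrix}.
\end{equation}

The assumptions of \cite[Proposition 3.4]{xia23} are the following, where $c,f,\hat f\ge1$:
\begin{gather}
\|E\|_{\max}\le c,\qquad \|F\|_{\max}\le c,\label{eq:h0}\\
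\sigma_i(A)\le f\sigma_i(A_{11}),\quad \sigma_j(S)\le f\sigma_{k+j}(A)
\qquad(1\le i\le k,\ 1\le j\le p-k),\label{eq:h1}\\
\sigma_i(S)\le\hat f\sigma_i(S_{22}),\quad \sigma_j(\hat S)\le\hat f\sigma_{b+j}(S)
\qquad(1\le i\le b,\ 1\le j\le p-k-b).\label{eq:h2}
\end{gather}

\begin{remark}
The matrix $\hat S$ is the error of the updated approximation. To see this, split $A$ into block rows $R_1,R_2,R_3$ of heights $k$, $b$, $m-k-b$, and let $E_2$ be the part of $E$ below $E_1$. By \eqref{eq:a},
\[
R_2-E_1R_1=\begin{pmatrix}0&S_{22}&S_{23}\end{pmatrix},\qquad
R_3-E_2R_1=\begin{pmatrix}0&S_{32}&S_{33}\end{pmatrix}.
\]
Hence $R_3=(E_2-\hat EE_1)R_1+\hat ER_2+\begin{pmatrix}0&0&\hat S\end{pmatrix}$ by \eqref{eq:s}. This is the factorization in \cite[Proposition 3.2]{xia23}. It explains the role of $\hat S$ but is not needed below.
\end{remark}

\section{Singular value bounds via back substitution}\label{sec:sv}

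We use the max-min principle \cite[Theorem 3.1.2]{hor91},
\begin{equation}\label{eq:maxmin}
\sigma_i(M)=\max_{\dim\mathcal Z=i}\ \min_{0\ne z\in\mathcal Z}\frac{\|Mz\|}{\|z\|},
\end{equation}
and two of its immediate consequences. First, passing to a submatrix does not increase $\sigma_i$. Second, $\sigma_{k+j}(R+M)\le\sigma_j(M)$ if $\operatorname{rank}R\le k$. This case of Weyl's inequality follows by intersecting $\mathcal Z$ with the null space of $R$. Applied to \eqref{eq:a}, it gives
\begin{equation}\label{eq:weyl}
\sigma_{k+j}(A)\le\sigma_j(S),\qquad 1\le j\le p-k.
\end{equation}

\subsection{Bounds for the updated factorization}

The following proposition holds for any numbers $c,f,\hat f$ that satisfy the assumptions.

\begin{proposition}\label{prop:main}
If \eqref{eq:h0}--\eqref{eq:h2} hold, then for $1\le i\le k+b$ and $1\le j\le p-k-b$,
\begin{equation}\label{eq:main}
\sigma_i(A)\le\bigl(f+(1+kbc^2)\hat f\,\bigr)\,\sigma_i(B),\qquad
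\sigma_j(\hat S)\le f\hat f\,\sigma_{k+b+j}(A).
\end{equation}
\end{proposition}

\begin{proof}
The assumptions give $\sigma_j(\hat S)\le\hat f\sigma_{b+j}(S)\le f\hat f\sigma_{k+b+j}(A)$, and also $\sigma_i(A)\le f\sigma_i(A_{11})\le f\sigma_i(B)$ for $i\le k$.

Now let $i=k+l$ with $1\le l\le b$, and set $t=\sigma_i(A)$. By \eqref{eq:h1}, \eqref{eq:h2}, and \eqref{eq:weyl},
\[
t\le f\sigma_k(A_{11}),\qquad t\le\hat f\sigma_l(S_{22}).
\]
Consider the vectors $z=\binom{x}{y}$, where $x$ is any vector of length $k$ and $y$ is in the span of the first $l$ right singular vectors of $S_{22}$. They form a subspace of dimension $i$. Write $Bz=\binom{u}{v}$. By \eqref{eq:b}, $u=A_{11}(x+F_1y)$ and $v=E_1u+S_{22}y$, that is,
\[
S_{22}y=\begin{pmatrix}-E_1&I\end{pmatrix}Bz,\qquad
z=\begin{pmatrix}A_{11}^{-1}u\\0\end{pmatrix}+\begin{pmatrix}-F_1\\I\end{pmatrix}y.
\]
Each of $E_1$ and $F_1$ has $kb$ entries of magnitude at most $c$, so the two block matrices containing them have norms at most $\gamma=\sqrt{1+kbc^2}$. Therefore
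\[
t\|y\|\le\hat f\|S_{22}y\|\le\gamma\hat f\|Bz\|,\qquad
t\|z\|\le f\|u\|+\gamma t\|y\|\le(f+\gamma^2\hat f)\|Bz\|.
\]
By \eqref{eq:maxmin}, $t\le(f+\gamma^2\hat f)\sigma_i(B)$.
\end{proof}

The singular values of $A_{11}$ and $S_{22}$ are compared only with $t$ and never with each other, which is why no balancing parameter is needed. The proof also allows $S_{22}$ to be singular and $\sigma_{k+1}(A)$ to vanish.

\subsection{Recovering the original constant}

It remains to compare constants. Call $f=f(m,n,k)$ a \emph{worst-case factor} if every $m\times n$ matrix of rank at least $k$ satisfies \eqref{eq:h1} after suitable permutations. The factor in \cite[Remark 3.1]{xia23}, which is taken from \cite{mir03}, is of this kind. Part (iii) below is thus \cite[Proposition 3.4]{xia23} as stated there.

\begin{corollary}\label{cor:old}
Suppose \eqref{eq:h0}--\eqref{eq:h2} hold and $\sigma_{k+1}(A)>0$. Let $s=\sigma_k(A)/\sigma_{k+1}(A)$ and $\tilde f_q=(1+s\hat f+s\hat fqc^2)f^2\hat f$. Then
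\[
\sigma_i(B)\ge\frac{\sigma_i(A)}{\tilde f_q},\quad
\sigma_j(\hat S)\le\tilde f_q\,\sigma_{k+b+j}(A)
\qquad(1\le i\le k+b,\ 1\le j\le p-k-b)
\]
in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $q=kb$;
\item[\rm(ii)] $q=b^2$ and $k\le sf^2\hat fb$;
\item[\rm(iii)] $q=b^2$ and $f$ is a worst-case factor.
\end{enumerate}
\end{corollary}

\begin{proof}
In cases (i) and (ii), $kb\le sf^2\hat fq$. Since $s,f,\hat f\ge1$, we have $f\hat f\le\tilde f_q$ and, term by term,
\[
f+\hat f+kbc^2\hat f\le f^2\hat f+sf^2\hat f^2+sf^2\hat f^2qc^2=\tilde f_q.
\]
Thus Proposition \ref{prop:main} gives the claim.

Case (iii) is contained in (ii) because a worst-case factor satisfies $f^2\ge k$, as a standard example shows. Take the orthogonal projector onto the vectors in $\mathbb R^{k+1}$ with zero sum, and pad it with zeros to size $m\times n$. Its $k$th singular value is $1$. Any $k$ of its nonzero columns add up to the negative of the remaining one, which has norm at most $1$. So every $k\times k$ submatrix has $\sigma_k\le1/\sqrt k$, and \eqref{eq:h1} forces $f\ge\sqrt k$.
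\end{proof}

For an explicit worst-case factor such as $f=1+5k\sqrt{mn}$ (see \cite[(3.3)--(3.4)]{dam24}, based on \cite[Theorem 2]{mir03}), the condition in (ii) is evident and the second paragraph of the proof can be skipped.

\section{An example on the role of the pivot size}\label{sec:ex}

We finally show that the case $q=b^2$ of Corollary \ref{cor:old} cannot hold for arbitrary admissible $f$.

\begin{example}
Let $k\ge2$, $b=1$, and $m=n=k+2$. Set $d_i=2^{k+1-i}$ for $1\le i\le k+1$ and $D=\operatorname{diag}(d_1,\ldots,d_k)$, and let $e\in\mathbb R^k$ be the vector of ones. Consider
\[
A=\begin{pmatrix}D&-De&0\\-e^TD&e^TDe+1&-1\\0&-1&1\end{pmatrix},
\]
the Laplacian of a star with center $k+1$ and edge weights $d_1,\ldots,d_{k+1}$.
\end{example}

For this matrix,
\[
A_{11}=D,\quad E=F^T=\begin{pmatrix}-e^T\\0\end{pmatrix},\quad
S=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad S_{22}=1,\quad\hat E=-1,\quad\hat S=0.
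\]
The singular values of $S$ are $2$ and $0$, so \eqref{eq:h0} and \eqref{eq:h2} hold with $c=1$ and $\hat f=2$.

By \eqref{eq:a}, $A$ is positive semidefinite, so its singular values are its eigenvalues. Deleting row and column $k+1$ leaves $\operatorname{diag}(d_1,\ldots,d_{k+1})$. By Cauchy's theorem \cite[Theorem 4.3.17]{hor13}, the eigenvalues of this submatrix interlace those of $A$:
\[
d_i\le\sigma_i(A)\le d_{i-1}=2d_i,\qquad 2\le i\le k+1.
\]
Also, $\sigma_1(A)\le\operatorname{trace}(A)=2(d_1+\cdots+d_{k+1})<4d_1$. In particular, $\sigma_{k+1}(A)\ge1$ and $\sigma_k(A)\le4$. Hence \eqref{eq:h1} holds with $f=4$, and $s\le4$. The constant in \eqref{eq:old} therefore satisfies
\[
\tilde f\le(1+8+8)\cdot16\cdot2=544\qquad\text{for every }k.
\]

On the other hand, $B$ is positive semidefinite and its entries add up to $1$. The Rayleigh quotient at the vector of ones gives $\sigma_{k+1}(B)\le1/(k+1)$. Together with Proposition \ref{prop:main}, this yields
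\[
k+1\le\frac{\sigma_{k+1}(A)}{\sigma_{k+1}(B)}\le2k+6.
\]
Thus \eqref{eq:old} with $f=4$ is not a valid factor once $k\ge544$. More generally, no factor that stays bounded for bounded $b,c,f,\hat f,s$ can follow from \eqref{eq:h0}--\eqref{eq:h2} alone. The first bound in \eqref{eq:main} has the correct order in $k$.

\section{Conclusions}\label{sec:concl}

The singular value bounds for the Nystr\"om subset update follow from back substitution and the max-min principle. The resulting factor for the enlarged pivot block is additive in the factors of the two pivoting steps, independent of singular value gaps, and of optimal order in $k$. It implies the original constant for every worst-case rank-revealing factor, and it remains valid for the smaller factors of individual matrices, where that constant can fail. As in \cite{xia23}, the result assumes that each pivoting step is rank revealing. Whether randomly sampled pivots have this property is a separate question that is not addressed here.

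\end{document}
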